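# SHARP EFFICIENCY BOUNDS FOR SELECTED AND ESTIMATED SHAPES IN THE STRONGLY UNIMODAL GROSS-ERROR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a location estimator based on one representative shape can be improved. The allowable shapes are the symmetric, strongly unimodal $\epsilon$-contaminations of the standard normal, $0<\epsilon\le 1/2$. With $k$ representers, the minimax loss of asymptotic efficiency has exact order $\min\{\epsilon,(1+\log k)^{-2}\}$. For arbitrary estimators based on $n\ge C\log(1/\epsilon)$ observations, the minimax loss relative to the best estimator that knows the shape has exact order $\min\{\epsilon,\epsilon^{1/6}n^{-1/3}\}$. As $\epsilon\to0$, the first loss is asymptotic to $2\epsilon$ if $\log k\ll\epsilon^{-1/2}$, and so is the second if $\log(1/\epsilon)\ll n\ll\epsilon^{-5/2}$. A single shape attains this value. In these ranges neither further representers nor adaptation can improve even the leading constant.

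*Key words and phrases:* Robustness, distributional shapes, adaptive estimation, minimax efficiency, log-concavity.

## 1. Introduction

Huber (1964) dealt with an imperfectly known error distribution by committing to one shape. Stone (1975) and Beran (1978) estimated the shape instead. Morgenthaler and Hurvich (1991) placed the two attitudes in a common framework, in which a class of shapes is represented by one shape, or a pair, minimizing the largest disparity. They recommended selection over estimation when the shape is hard to learn. They worked mainly with the Kullback-Leibler divergence, and named asymptotic efficiency as the proper replacement for Huber's asymptotic variance. Their proposal raises two quantitative questions:

i) How much efficiency is gained by passing from one representer to two, or to $k$?

ii) How many observations are needed before estimating the shape beats selecting one?

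We answer both for their main class, $SU(\epsilon,\Phi)$. It consists of the distributions $F$ with an even, log-concave density $f\ge(1-\epsilon)\varphi$, where $\varphi$ is the standard normal density. Throughout, $0<\epsilon\le1/2$, and $c,C$ are positive absolute constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

Write $\|g\|_f^2=\int g^2f$. Let $\psi_F=-f'/f$ be the score and $J(F)=\|\psi_F\|_f^2$ the Fisher information. The M-estimator based on a shape $G$ has asymptotic variance
$$V(F;G)=\|\psi_G\|_f^2\Big/\Big(\int\psi_G\psi_Ff\Big)^2,$$
read as $\infty$ when undefined. Question i) leads to
$$L_k(\epsilon)=\inf_{G_1,\dots,G_k}\ \sup_{F\in SU(\epsilon,\Phi)}\ \min_{j\le k}\ \{V(F;G_j)J(F)-1\},$$
where the $G_j$ are arbitrary symmetric shapes having a score.

For question ii), let $X_1,\dots,X_n$ be a sample from $F(x-\mu)$. Put $R_n(T;F)=\sup_\mu E_{\mu,F}(T-\mu)^2$ and $R_n(F)=\inf_TR_n(T;F)$. The latter is the variance of Pitman's estimator for the known shape $F$, and is at least $1/(nJ(F))$. We study
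$$D_n(\epsilon)=\inf_T\ \sup_{F\in SU(\epsilon,\Phi)}\{R_n(T;F)/R_n(F)-1\},$$
where $T$ ranges over all estimators.

Propositions 4.1, 5.3 and 6.3 show that
$$L_k(\epsilon)\asymp\epsilon\wedge(1+\log k)^{-2}\qquad\text{for all }k\ge1,\tag{1.1}$$
$$D_n(\epsilon)\asymp\epsilon\wedge\epsilon^{1/6}n^{-1/3}\qquad\text{for all }n\ge C\log(1/\epsilon).\tag{1.2}$$
They also give the exact constant before the transitions:
$$\begin{aligned}L_k(\epsilon)/\epsilon&\to2&&\text{if }\ \epsilon^{1/2}(1+\log k)\to0,\\ D_n(\epsilon)/\epsilon&\to2&&\text{if }\ n/\log(1/\epsilon)\to\infty\ \text{ and }\ n\epsilon^{5/2}\to0.\end{aligned}\tag{1.3}$$

For a fixed symmetric log-concave shape, first-order efficiency was studied by van Eeden (1970) and Laha (2021). Klaassen (1981) showed that adaptation cannot be uniform over all symmetric shapes. For symmetric shapes with finite variance, Gupta *et al.* (2023) come within a factor $1+O(n^{-1/13})$ of a smoothed information bound at fixed confidence. Compton and Valiant (2025) and Wang and Gao (2026) adapt to the optimal *rate* at each symmetric log-concave shape, a criterion that does not detect ratios tending to one.

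Second-order terms were analyzed for kernel-based estimators by Mammen and Park (1997). Dalalyan *et al.* (2006) found the minimax second-order term for smooth signals in white noise and related it to the error in estimating the score, a principle that we also use. For score estimation itself, Lewis *et al.* (2025) obtained the rate $n^{-1/3}$, up to logarithms, under log-concavity and a tail condition. To our knowledge, none of (1.1)–(1.3) was known.

The next section constructs the shapes behind the lower bounds. Section 3 treats one representer and Section 4 several. Sections 5 and 6 concern finite samples.

## 2. An example

For a closed set $A$, the function
$$x^2/2-\operatorname{dist}(x,A)^2/2=\sup_{y\in A}\,(xy-y^2/2)$$
is convex. Hence $\varphi\exp(\operatorname{dist}(\cdot,A)^2/2)$ is log-concave. When $A$ omits two symmetric intervals, this gives the shapes $f_\lambda$ of Morgenthaler and Hurvich. We shall omit very many short intervals.

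Fix $a\ge0$, $h>0$ and $\ell\ge2h$ with $h(1+a)\le1$. Define blocks
$$K_b=\{x:a+b\ell\le|x|<a+(b+1)\ell\},\qquad b=0,1,\dots.$$
Their masses $\gamma_b=\int_{K_b}\varphi$ add up to $q=2\Phi(-a)$ and satisfy $\gamma_b\le q\wedge\ell$. We often use the bound $\varphi(a)\le(1+a)\Phi(-a)$.

Let $\omega=(\omega_b)$ have independent coordinates. In both examples below, $u_\omega$ is even, vanishes on $[-a,a]$, and depends on $K_b$ only through $\omega_b$. Moreover,
$$x^2/2-u_\omega\text{ is convex},\qquad0\le u_\omega\le h^2/2,\qquad|u_\omega'|\le h.\tag{2.1}$$
The shape $F_\omega$ has density $f_\omega=\varphi e^{u_\omega}/Z_\omega\le2\varphi$ and score $\psi_\omega(x)=x-u'_\omega(x)$. It belongs to $SU(\epsilon,\Phi)$ if the normalizing constant satisfies $Z_\omega\le1+\epsilon$. Put
$$S=\int\operatorname{Var}(u_\omega'(x))\,\varphi(x)\,dx,\qquad\kappa=\sup\|u_\omega-u_{\tilde\omega}\|_\varphi^2,$$
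with the supremum over pairs differing in one coordinate. Let $\rho(x)$ be the diameter of the set of values of $u'_\omega(x)$.

*Example A (random phases).* Let $\omega_b$ be uniform on $[0,2h)$. The symmetric set $A_\omega$ consists of $[-a,a]$, the endpoints of all blocks, and the points $x\in K_b$ with $|x|\in\omega_b+2h\mathbb Z$. Take $u_\omega=\operatorname{dist}(\cdot,A_\omega)^2/2$.

A gap of $A_\omega$ has length $g\le2h$, and the integral of $u_\omega$ over it is $g^3/24\le gh^2/6$. The upper Riemann sum of $\varphi$ over the gaps in $[a,\infty)$ is at most $\Phi(-a)+2h\varphi(a)$. Thus
$$Z_\omega-1\le e^{h^2/2}\,\frac{qh^2}{6}\,\{1+2h(1+a)\}.\tag{2.2}$$
If $x\in K_b$ is at least $h$ away from the endpoints, $u'_\omega(x)$ is uniform on $[-h,h]$. The other points of $[a,\infty)$ have normal mass at most $3h\varphi(a)+(2h/\ell)\Phi(-a)$. Therefore
$$S\ge\frac{qh^2}{3}\{1-3h(1+a)-2h/\ell\},\qquad\kappa\le h^4(q\wedge\ell),\qquad\rho\le2h.\tag{2.3}$$
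The ratio of $qh^2/3$ to $qh^2/6$ is the constant 2 in (1.3).

*Example B (cut peaks).* Let $a=0$, $\ell=2h$ and $0<w\le h$, and let $\omega_b$ be uniform on $\{0,1\}$. On $K_b$ put
$$u_\omega(x)=\tfrac12\{\operatorname{dist}(x,2h\mathbb Z)\wedge(h-w\omega_b)\}^2.$$
Within a block, $x^2/2-u_\omega$ is a maximum of two convex functions. It is differentiable at the endpoints, so (2.1) holds.

Two of these functions differ by at most $hw$, and only within distance $w$ of the odd multiples of $h$. There $\rho=\operatorname{dist}(\cdot,2h\mathbb Z)$ almost everywhere, so each peak contributes at least $2h^2w/3$ to $\int\rho^2dx$. At least $1/(2h)$ peaks lie in $[-1,1]$. Hence
$$S=\tfrac14\int\rho^2\varphi\ge chw,\qquad\kappa\le2h^2w^3.\tag{2.4}$$

Lewis *et al.* (2025) obtain their lower bound by blunting a kink of a flattened Laplace density. Example B repeats that device at many small kinks. Normal densities with fine teeth, without log-concavity, appear in Gupta *et al.* (2023). The following bound is of the type introduced by Assouad (1983).

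**PROPOSITION 2.1.** *Let $Y$ be jointly distributed with $\omega$. Let $\tau_b$ be the total variation distance between the law of $(\omega_b,Y)$ and the product of its marginals. For every measurable $g$,*
$$E\|\psi_\omega-g(\cdot,Y)\|_\varphi^2\ge S-\sum_b\tau_b\int_{K_b}\rho^2\varphi.$$
*If $Y$ is a sample of size at most $n$ from $F_\omega$, then $\tau_b\le(n\kappa)^{1/2}$.*

PROOF. Fix $x\in K_b$. Projecting $g(x,Y)$ onto the smallest closed interval containing the values of $\psi_\omega(x)$ does not increase the error. The squared error is then a function of $(\omega_b,Y)$ with values in $[0,\rho(x)^2]$. Under the product law its mean is at least $\operatorname{Var}(u_\omega'(x))$. Under the true law its mean differs by at most $\tau_b\rho(x)^2$. Integration gives the first claim.

If $\omega$ and $\tilde\omega$ differ in one coordinate, $(\varphi e^{u_\omega})^{1/2}$ and $(\varphi e^{u_{\tilde\omega}})^{1/2}$ are within $\kappa^{1/2}$ in $L^2(\mathbb R)$. Their norms are at least one, so normalizing them does not increase this distance. By subadditivity of the squared Hellinger distance, the laws of the two samples are within $(n\kappa)^{1/2}$ in total variation. Averaging over the other coordinates proves the second claim. □

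## 3. A single shape

### 3.1 *The excess over the Gaussian*

For $F\in SU(\epsilon,\Phi)$ write $f=(1-\epsilon)\varphi e^u$, where $u\ge0$, and put $v=(2u)^{1/2}$. We abbreviate $\psi_F$ and $J(F)$ to $\psi$ and $J$. At a kink, derivatives are taken to be the average of the one-sided ones.

**PROPOSITION 3.1.** *Uniformly over $SU(\epsilon,\Phi)$:*

i) *$v$ is 1-Lipschitz and $|\psi(x)-x|=|u'(x)|\le v(x)$.*

ii) *$v(x)\le3+|x|$, $|\psi(x)|\le3+2|x|$ and $f(x)\le36\wedge Ce^{-c|x|}$.*

iii) *$\|v\|_f^2\le C\epsilon$, and $\|v\|_f^2=(2+o(1))\epsilon$ as $\epsilon\to0$.*

PROOF. Log-concavity gives
$$0\le u(y)\le u(x)+u'(x)(y-x)+(y-x)^2/2.$$
Taking $y=x-u'(x)$ shows that $|u'|\le v$. The same inequality then gives $v(y)\le v(x)+|y-x|$. This proves i).

Since $\int e^u\varphi\le2$, some point of $[-1,1]$ has $e^u\le3$, and hence $v\le2$. The bounds on $v$ and $\psi$ follow, as does $f(0)\le\varphi(0)e^{9/2}\le36$. Also $f(0)>1/6$, whereas $f(6)\le1/12$ by unimodality. Log-concavity now gives the exponential bound.

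For iii), let $\pi(s)=\int_{v>s}\varphi$. We have
$$\int_0^\infty se^{s^2/2}\pi(s)\,ds=\int(e^u-1)\varphi=\frac{\epsilon}{1-\epsilon},$$
and therefore
$$\|v\|_f^2=2(1-\epsilon)\int ue^u\varphi=2\epsilon+(1-\epsilon)\int_0^\infty s^3e^{s^2/2}\pi(s)\,ds.\tag{3.1}$$
Fix $\delta\in(0,1)$. The range $s\le\delta$ contributes at most $\delta^2\epsilon$ to the last term.

For small $\epsilon$ define $z$ by $\Phi(-z)=4\epsilon/\delta^2$. By Markov's inequality $\pi(\delta)\le\Phi(-z)$. The Gaussian isoperimetric inequality (Borell (1975)) states that the $t$-neighborhood of a set of normal mass at least $\Phi(z)$ has mass at least $\Phi(z+t)$. Applied to $\{v\le\delta\}$, it yields
$$\pi(\delta+t)\le\Phi(-z-t)\le4\epsilon\delta^{-2}e^{-zt-t^2/2}.$$
The range $s>\delta$ thus contributes at most
$$4\epsilon\delta^{-2}e^{\delta^2/2}\int_0^\infty(\delta+t)^3e^{-(z-\delta)t}\,dt,$$
which is $o(\epsilon)$ because $z\to\infty$. Since $\delta$ is arbitrary, the asymptotic claim follows. For $\epsilon$ bounded away from zero, ii) gives $\|v\|_f^2\le C\epsilon$. □

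### 3.2 *The Gaussian as representer*

**PROPOSITION 3.2.** *Let $\sigma^2$ be the variance of $F$. Uniformly over $SU(\epsilon,\Phi)$ we have $c\le J\le1+C\epsilon$ and*
$$\sigma^2J-1\le C\epsilon,\qquad\sigma^2J-1\le(2+o(1))\epsilon\quad(\epsilon\to0).$$
*The last two bounds also hold for $L_k(\epsilon)$ and $D_n(\epsilon)$, uniformly in $k$ and $n$.*

PROOF. Integration by parts gives $\int x\psi f=1$. Hence $J\ge1/\sigma^2$ and $\sigma^2-1=\int xu'f\le\sigma\|v\|_f$. It follows that $1-\epsilon\le\sigma^2\le1+C\epsilon^{1/2}$. Moreover,
$$\sigma^2J-1=\sigma^2\min_t\|\psi-tx\|_f^2\le\sigma^2\|v\|_f^2.$$
Proposition 3.1 gives the bounds on $\sigma^2J-1$, and with them the upper bound on $J$. Finally, choose $G_1=\Phi$ in $L_k$ and the sample mean in $D_n$. □

## 4. Selection of several shapes

**PROPOSITION 4.1.** *For all $k\ge1$, $L_k(\epsilon)\asymp\epsilon\wedge(1+\log k)^{-2}$. The upper bound is attained with representers in $SU(\epsilon,\Phi)$. If $\epsilon^{1/2}(1+\log k)\to0$, then $L_k(\epsilon)/\epsilon\to2$.*

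PROOF. Orthogonal projection gives
$$\min_t\|\psi_F-t\psi_G\|_f^2=J(F)\frac d{1+d},\qquad d=V(F;G)J(F)-1.\tag{4.1}$$

*Upper bound.* For every $\delta>0$, the monotone maps from $[0,1]$ to $[0,1]$ can be covered by at most $e^{C/\delta}$ balls of radius $\delta$ in $L^2$ (van der Vaart and Wellner (1996), Theorem 2.7.5). On $[j,j+1)$ our scores are monotone and bounded by $5+2|j|$, and $f\le Ce^{-c|j|}$. Cover their restrictions with radius $\delta e^{c|j|/4}$. The logarithms of these covering numbers sum over $j\in\mathbb Z$ to at most $C/\delta$.

The class thus splits into at most $e^{C/\delta}$ cells, within each of which $\|\psi_F-\psi_G\|_f\le C\delta$. Select one member of each cell. By (4.1), $L_k(\epsilon)\le C(\log k)^{-2}$ for $k\ge C$. Together with Proposition 3.2 this proves the upper bound.

*Lower bound.* Suppose $\epsilon^{1/2}(1+\log k)\to0$, and fix $\delta\in(0,1)$. Use Example A with
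$$a=0,\qquad h^2=6(1-\delta)\epsilon,\qquad\ell=(h/H)^{1/2},\qquad\text{where }H=\log(k/\epsilon).$$
Since $hH\to0$, both $h/\ell$ and $\ell H$ tend to zero. By (2.2), eventually all $F_\omega$ lie in $SU(\epsilon,\Phi)$.

Let $G_1,\dots,G_k$ have worst-case loss $d\le3\epsilon$. By (4.1), for every $\omega$ some multiple $t\psi_{G_j}$ satisfies
$$\|\psi_\omega-t\psi_{G_j}\|_\varphi^2\le(1+C\epsilon)d.$$
These multiples lie on $k$ lines in $L^2(\varphi)$, within distance $C\epsilon^{1/2}$ of the identity function. They therefore have an $\epsilon$-net with at most $Ck\epsilon^{-1/2}\le e^H$ elements. Let $Y$ be the element nearest to $\psi_\omega$, with ties broken in a fixed order. Then $E\|\psi_\omega-Y\|_\varphi^2\le d+o(\epsilon)$.

Because the $\omega_b$ are independent, their mutual informations with $Y$ add up to at most $H$. Pinsker's inequality gives $\sum\tau_b^2\le H/2$, and so $\sum\gamma_b\tau_b\le(\ell H/2)^{1/2}$. Proposition 2.1 and (2.3) now yield
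$$d+o(\epsilon)\ge S-4h^2(\ell H/2)^{1/2}\ge\{2(1-\delta)-o(1)\}\epsilon.$$
Letting $\delta\to0$ and using Proposition 3.2, we obtain $L_k(\epsilon)/\epsilon\to2$.

In particular, there is a $c_0>0$ such that $L_k(\epsilon)\ge\epsilon$ whenever $\epsilon(1+\log k)^2\le c_0$. The classes grow with $\epsilon$, so $L_k$ is nondecreasing. Applying the last bound at $\epsilon\wedge c_0(1+\log k)^{-2}$ finishes the proof. □

## 5. Score functions and adaptive estimators

### 5.1 *One-step estimators*

We split the sample as in Schick (1986) and Klaassen (1987), into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with $n\ge2$. From each half compute a number $t$ and a function $\chi$. These are to be equivariant: shifting the data by $\mu$ turns them into $t+\mu$ and $\chi(\cdot-\mu)$. Put
$$T=\frac1n\sum_{i=1}^n\{t+\chi(X_i)\},\tag{5.1}$$
where the $i$-th term uses the half not containing $X_i$. Expectations in this section are taken at $\mu=0$.

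**PROPOSITION 5.1.** *If $F\in SU(\epsilon,\Phi)$ and $T$ grows at most linearly in the data, then*
$$nR_n(T;F)\le\frac1J+3\max E\Big\{\operatorname{Var}_f(\chi-\psi/J)+n\Big(t+\int\chi f\Big)^2\Big\},$$
*where the maximum is over the two halves.*

PROOF. Let $W=\sum\psi(X_i)/(nJ)$. Proposition 3.1 ii) allows us to differentiate the identity $E_\mu T=E_0T+\mu$ under the integral. This gives $E(TW)=1/(nJ)=EW^2$. Consequently,
$$R_n(T;F)=ET^2=1/(nJ)+E(T-W)^2.$$
Now $T-W$ is a convex combination of two half-sample averages of $t+\chi-\psi/J$. Each has at least $n/3$ terms, which are independent and identically distributed given the other half. Splitting its conditional second moment into variance and squared mean proves the claim. □

### 5.2 *Estimation of the score*

Monotonicity lets us choose a window from the data, in the spirit of Cai and Low (2015) and Lewis *et al.* (2025). The factor $\epsilon^{1/6}$ comes from the constraint $|u'|\le v$.

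**PROPOSITION 5.2.** *For $m\ge C$ observations there is an equivariant estimator $\hat\psi$, with $|\hat\psi|\le\lambda=\log^2m$, such that*
$$E\|\hat\psi-\psi\|_f^2\le C\epsilon^{1/6}m^{-1/3}$$
*whenever $F\in SU(\epsilon,\Phi)$ and $m\ge\epsilon^{-5/2}$.*

PROOF. Since $m^{-2/5}\le\epsilon^{1/6}m^{-1/3}$, terms of order $m^{-2/5}$ may be ignored.

Let $w$ range over the powers of two in $[m^{-9/20},m^{-1/10}]$. Divide $(x-2w,x+2w]$ into four consecutive intervals of length $w$. Let $p_j$ be the probability of the $j$-th interval, and $N_j$ one plus the number of observations in it. Define
$$\hat\psi_w^-=\frac1w\log\frac{N_1}{N_2},\qquad\hat\psi_w^+=\frac1w\log\frac{N_3}{N_4},\qquad r_w=|\hat\psi_w^+-\hat\psi_w^-|+\frac1{w\sqrt{N_2}}.$$
Let $\hat w$ be the largest minimizer of $r_w$. The estimate $\hat\psi(x)$ is $\hat\psi^+_{\hat w}$ truncated to $[-\lambda,\lambda]$.

By Proposition 3.1 ii), the region $f<m^{-1/2}$ contributes at most
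$$m^{-9/20}\int(\lambda+|\psi|)^2f^{1/10}\le Cm^{-2/5}$$
to the risk. On its complement $\mathcal X$, both $|x|$ and $|\psi(x)|$ are at most $C\log m\le\lambda$, so truncation does not increase the error.

*The error at a point.* Fix $x\in\mathcal X$. Define $\psi_w^\pm$ like $\hat\psi_w^\pm$, with $p_j$ in place of $N_j$. Since $\log\{f(y)/f(y+w)\}=\int_y^{y+w}\psi$,
$$\psi(x-2w)\le\psi_w^-\le\psi(x)\le\psi_w^+\le\psi(x+2w).\tag{5.2}$$
Put
$$B_w(x)=\psi(x+2w)-\psi(x-2w),\qquad s_w=(mw^3)^{-1/2},\qquad\sigma_w=s_w/f(x)^{1/2},$$
and let $\xi_w=|\hat\psi_w^--\psi_w^-|+|\hat\psi_w^+-\psi_w^+|$.

For large $m$, the bound on $\psi$ gives $p_j/(wf(x))\in[1/2,2]$, and hence $mp_j\ge m^{1/20}/2$. Let $\mathcal E$ be the event that $N_j/(mp_j)\in[1/2,2]$ for all $j$ and $w$. By Chernoff's bound, its complement has probability at most $C\exp(-cm^{1/20})$ and contributes negligibly.

On $\mathcal E$ we have $|\log(N_j/mp_j)|\le2|N_j-mp_j|/(mp_j)$. Binomial moment bounds then give $E\xi_w^81_{\mathcal E}\le C\sigma_w^8$. By (5.2), on $\mathcal E$,
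$$\sigma_w/2\le r_w\le B_w+\xi_w+2\sigma_w,\qquad|\hat\psi_w^+-\psi(x)|\le r_w+2\xi_w.$$

Let $w_*=w_*(x)$ be the largest window with $B_w\le50\sigma_w$. It exists because the smallest window has $\sigma_w\ge cm^{7/40}$. Then $Er_{w_*}^81_{\mathcal E}\le C\sigma_{w_*}^8$. On $\mathcal E$, the choice $\hat w=w$ forces $\sigma_w\le2r_{w_*}$. The Cauchy-Schwarz and Markov inequalities therefore give
$$E\xi_{\hat w}^21_{\mathcal E}\le C\sum_w\sigma_w^2\{1\wedge(\sigma_{w_*}/\sigma_w)^4\}\le C\sigma_{w_*}^2.$$
As $r_{\hat w}\le r_{w_*}$, we conclude that
$$f(x)\,E(\hat\psi(x)-\psi(x))^21_{\mathcal E}\le Cs_{w_*}^2.$$

*Integration over $x$.* Points at which $w_*$ is the largest window contribute $O(m^{-7/10}\log m)$. Every other point belongs to $U_{2w_*}$, where
$$U_w=\{x:f(x)^{1/2}B_w(x)>50s_w\}.$$
It remains to bound $\sum_ws_w^2|U_w|$, with $|U_w|$ the Lebesgue measure.

Let $g$ be either $f^{1/2}$ or $fv$. By Proposition 3.1 i),
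$$\begin{aligned}\int gB_w&=4w\int g+\int u'(x)\{g(x+2w)-g(x-2w)\}\,dx\\&\le4w\int\{g+|g'|(v+2w)\}.\end{aligned}$$
Here $|g'|$ is at most $|\psi|f^{1/2}$ or $f(1+|\psi|v)$, respectively. Parts ii) and iii) of that proposition and the Cauchy-Schwarz inequality give
$$\int f^{1/2}B_w\le Cw,\qquad\int fvB_w\le Cw(\epsilon^{1/2}+w).\tag{5.3}$$

Let $w_0=(m\epsilon)^{-1/3}$. For $w>w_0$, the first bound in (5.3) gives $s_w^2|U_w|\le Cws_w=C(mw)^{-1/2}$.

For $w\le w_0$ we have $w\le\epsilon^{1/2}\le s_w$. Since $B_w\le8w+2v$ and $f^{1/2}\le6$, on $U_w$ we get
$$50s_w<48s_w+2f^{1/2}v.$$
Thus $f^{1/2}v>s_w$ and $fvB_w>s_w^2$ on $U_w$. The second bound in (5.3) gives $s_w^2|U_w|\le Cw\epsilon^{1/2}$.

The two geometric series add up to at most
$$C\{(mw_0)^{-1/2}+w_0\epsilon^{1/2}\}\le C\epsilon^{1/6}m^{-1/3}.\qquad\square$$

### 5.3 *Estimation of location*

**PROPOSITION 5.3.** *For all $n\ge1$, $D_n(\epsilon)\le C(\epsilon\wedge\epsilon^{1/6}n^{-1/3})$.*

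PROOF. For $n\le C\epsilon^{-5/2}$, Proposition 3.2 suffices. Otherwise take three disjoint groups of size $m=\lfloor n/6\rfloor$ from each half. The first group gives $\hat\psi$. The second gives $\hat J$, the average of $\hat\psi(X_i)^2$, truncated to a fixed interval $[c,C]$ containing all values of $J(F)$. The mean of the third is $t$. Use (5.1) with
$$\chi=\eta/\hat J,\qquad\eta(x)=\tfrac12\{\hat\psi(x)-\hat\psi(2t-x)\}.$$
Put $e=\hat\psi-\psi$. Given $\hat\psi$, the untruncated average has mean $\|\hat\psi\|_f^2$ and variance at most $\lambda^4/m$. Since $|\,\|\hat\psi\|_f-J^{1/2}|\le\|e\|_f$, truncation gives
$$E(\hat J-J)^2\le C(E\|e\|_f^2+\lambda^4/m).\tag{5.4}$$

We claim that for every real $s$,
$$\|\hat\psi(\cdot+s)-\psi\|_f^2\le2\|e\|_f^2+C\lambda^2|s|(1+s^2).\tag{5.5}$$
Indeed, $|e(x)|\le C\lambda(1+|x|)$ and $|f'(x)|\le Ce^{-c|x|}$. So $\int e(x)^2f(x-s)\,dx$ exceeds $\|e\|_f^2$ by at most $C\lambda^2|s|(1+s^2)$. Next, $\psi(x+s)-\psi(x)$ has constant sign and modulus at most $6(1+|s|)(1+|x|)$. With $g=(1+|x|)f$ this gives
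$$\|\psi(\cdot+s)-\psi\|_f^2\le6(1+|s|)\Big|\int\psi(x)\{g(x-s)-g(x)\}\,dx\Big|\le C|s|(1+s^2).$$
These two estimates prove (5.5).

Let $Q=\|e\|_f^2+\lambda^2|t|(1+t^2)+(\hat J-J)^2$. By symmetry of $f$ and (5.5), $\|\eta-\psi\|_f^2\le CQ$. Hence $\|\chi-\psi/J\|_f^2\le CQ$. Furthermore,
$$\int\eta f=\frac12\int\hat\psi(x)\{f(x)-f(x-2t)\}\,dx=-\frac12\int_0^{2t}\!\!\int\hat\psi(x+s)\psi(x)f(x)\,dx\,ds.$$
By (5.5), this differs from $-tJ$ by at most $C|t|Q^{1/2}$. Thus $(t+\int\chi f)^2\le Ct^2Q$.

The mean $t$ is independent of $(\hat\psi,\hat J)$, and $E|t|^j\le Cn^{-j/2}$ for $j\le6$. Proposition 5.1 and (5.4) give
$$nJR_n(T;F)-1\le CE(1+nt^2)Q\le C(E\|e\|_f^2+\lambda^2n^{-1/2}+\lambda^4/n).$$
By Proposition 5.2, the right side is at most $C\epsilon^{1/6}n^{-1/3}$. The claim follows from $R_n(F)\ge1/(nJ)$. □

## 6. Limits to adaptation

We return to the examples of Section 2, assuming that all $F_\omega$ lie in $SU(\epsilon,\Phi)$. Write $J_\omega=J(F_\omega)$. We first show that a statistician who knows $\omega$ can exploit the fine structure of $F_\omega$ in a finite sample.

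**PROPOSITION 6.1.** *In both examples, if $n\ge\max(24,a^2)$, then*
$$nJ_\omega R_n(F_\omega)\le1+Cqhn^{-1/2}.$$

PROOF. Drop the index $\omega$. Apply Proposition 5.1 with $t$ the half-sample mean and $\chi=\psi(\cdot-t)/J$. Put $\Delta(s)=\|u'(\cdot-s)-u'\|_f^2$. Then $\operatorname{Var}_f(\chi-\psi/J)\le C\Delta(t)$. Since $\int\psi f=0$,
$$Jt+\int\psi(x-t)f(x)\,dx=\int_0^t\!\!\int\{u'(x-s)-u'(x)\}\psi(x)f(x)\,dx\,ds.$$
It follows that
$$nJR_n(F)-1\le CE\Big\{(1+nt^2)\sup_{|s|\le|t|}\Delta(s)\Big\}.\tag{6.1}$$

Let $\nu$ be the total variation measure of $u'$. It is carried by $\{|y|\ge a\}$. By (2.1), $u'$ has positive variation at most $h$ on any interval of length $h$, and hence negative variation at most $3h$. So $\nu$ gives such an interval mass at most $4h$. Using $f\le2\varphi$ and Fubini's theorem,
$$\Delta(s)\le2h\int|u'(x-s)-u'(x)|f(x)\,dx\le4h|s|\int\varphi(y)e^{|ys|}\,\nu(dy).$$
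At $|y|=a+r$, the last integrand is at most $\varphi(a)e^{a|s|+s^2}e^{-ar-r^2/4}$. Because $h(1+a)\le1$, we have $h\sum_{j\ge0}e^{-ajh-j^2h^2/4}\le C/(1+a)$. Therefore
$$\Delta(s)\le Cqh|s|e^{a|s|+s^2}.$$

Finally, symmetry and $f\le2\varphi$ give $Ee^{rX_1}\le2e^{r^2/2}-1\le e^{r^2}$. Thus $P(|t|>x)\le2e^{-nx^2/12}$. For $n\ge\max(24,a^2)$ this implies
$$E(1+nt^2)|t|e^{a|t|+t^2}\le Cn^{-1/2}.$$
Substitution in (6.1) completes the proof. □

Now suppose $\omega$ is unknown. Draw $\omega$, and then $X=(X_1,\dots,X_n)$ from $F_\omega$. Define
$$M=E\operatorname{Var}(\psi_\omega(X_1)\mid X),\qquad\bar J=EJ_\omega,\qquad\Omega=\sup_{\omega,\tilde\omega}|J_\omega-J_{\tilde\omega}|.$$
Since $f_\omega\ge(1-\epsilon)\varphi$, Proposition 2.1 with $Y=(X_2,\dots,X_n)$ gives
$$M\ge(1-\epsilon)\Big\{S-(n\kappa)^{1/2}\int\rho^2\varphi\Big\}.\tag{6.2}$$

**PROPOSITION 6.2.** *If $n\ge\max(24,a^2)$, then*
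$$D_n(\epsilon)\ge M/\bar J-C(qhn^{-1/2}+\Omega^2).$$

PROOF. Consider the location family with density $E\prod_if_\omega(x_i-\mu)$, the expectation being over $\omega$. It is absolutely continuous in $\mu$, and its score at zero is $\sum_iE(\psi_\omega(X_i)\mid X)$.

The signs of the $X_i$ are independent fair coins, independent of $\omega$ and of the absolute values. The $i$-th summand is the sign of $X_i$ times a function of the absolute values. The summands are therefore orthogonal, and the Fisher information of the family is $n(\bar J-M)$.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk, under a smooth compactly supported prior for $\mu$, from below by the reciprocal of the sum of the Fisher informations of the family and the prior. Dilating the prior gives, for every estimator $T$,
$$ER_n(T;F_\omega)\ge\frac1{n(\bar J-M)}.$$
Suppose that $R_n(T;F)\le(1+d)R_n(F)$ throughout the class. By Proposition 6.1,
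$$(1+d)(1+Cqhn^{-1/2})\,\bar J\,E(1/J_\omega)\ge\frac{\bar J}{\bar J-M}\ge1+\frac M{\bar J}.$$
For an independent copy $\tilde\omega$,
$$\bar J\,E(1/J_\omega)=1+E\frac{(J_\omega-J_{\tilde\omega})^2}{2J_\omega J_{\tilde\omega}}\le1+C\Omega^2.$$
As $M\le\bar J$, the claim follows. □

**PROPOSITION 6.3.** *If $n/\log(1/\epsilon)\to\infty$ and $n\epsilon^{5/2}\to0$, then $D_n(\epsilon)/\epsilon\to2$. For all $n\ge C\log(1/\epsilon)$,*
$$D_n(\epsilon)\ge c(\epsilon\wedge\epsilon^{1/6}n^{-1/3}).$$

PROOF. To bound $\Omega$ we use the following consequence of $\int x\psi_\omega f_\omega=1$:
$$J_\omega=2-\int x^2f_\omega+\|u'_\omega\|_{f_\omega}^2.\tag{6.3}$$

*The exact constant.* Put $\Lambda=\log(1/\epsilon)$ and fix $\delta\in(0,1)$. We use Example A with $qh^2=6(1-\delta)\epsilon$, in one of two ways.

If $n\ge\epsilon^{-3/2}$, take $a=0$ and $\ell=h(nh^5)^{-1/2}$. Then $h/\ell$ and $n\kappa$ are at most $(nh^5)^{1/2}$, which tends to zero.

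If $n<\epsilon^{-3/2}$, take $h^2=(n\Lambda)^{-1/2}$ and $\ell=1$. The required $q$ eventually lies in $[\epsilon,1)$ and determines $a$. Since $q\le e^{-a^2/2}$, we have $a^2\le2\Lambda$. Also $n\kappa\le6nh^2\epsilon\le6\epsilon^{1/4}$.

In both cases,
$$h(1+a)\to0,\qquad h/\ell\to0,\qquad n\kappa\to0,\qquad nh^2\to\infty,\qquad a^2\le2\Lambda.$$
By (2.2), all $F_\omega$ eventually belong to $SU(\epsilon,\Phi)$. By (2.3) and (6.2),
$$M\ge\{2(1-\delta)-o(1)\}\epsilon.$$
Since $u_\omega$ vanishes on $[-a,a]$, (2.1) and (6.3) give $|J_\omega-1|\le Cqh^2(1+a^2)\le C\epsilon\Lambda$. Thus $\bar J\to1$ and $\Omega^2=o(\epsilon)$. Also
$$qhn^{-1/2}\le6\epsilon(nh^2)^{-1/2}=o(\epsilon).$$
Proposition 6.2 gives $\liminf D_n(\epsilon)/\epsilon\ge2(1-\delta)$. With Proposition 3.2, this proves the first assertion.

*The general bound.* By the first assertion, there is a $c_1\in(0,1)$ such that $D_n(\epsilon)\ge\epsilon$ whenever $\Lambda/c_1\le n\le c_1\epsilon^{-5/2}$. For $n>c_1\epsilon^{-5/2}$, use Example B with
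$$h=\epsilon^{1/2},\qquad w=c_2(n\epsilon)^{-1/3},\qquad c_2^3=c_1\wedge\tfrac1{128}.$$
Then $w\le h$, $Z_\omega\le e^{\epsilon/2}\le1+\epsilon$ and $(n\kappa)^{1/2}\le1/8$. From (2.4) and (6.2), $M\ge S/4\ge chw$.

Any two of these densities have ratio $1+O(hw)$. Their functions $u'_\omega$ are bounded by $h$ and agree outside a set of normal mass $O(w/h)$. So (6.3) gives $\Omega\le Chw$, and Proposition 6.2 yields
$$D_n(\epsilon)\ge hw\{c-C(w^{-1}n^{-1/2}+hw)\}\ge hw\{c-Cn^{-1/6}\}.$$
For $n\ge C$ this is at least $c\epsilon^{1/6}n^{-1/3}$. As $\Lambda\ge\log2$, the condition $n\ge C\Lambda$ covers both ranges. □

## 7. Concluding remarks

Within $SU(\epsilon,\Phi)$, and for small $\epsilon$, these results give a precise form to the argument of Morgenthaler and Hurvich for selecting a shape. Throughout the range $\log(1/\epsilon)\ll n\ll\epsilon^{-5/2}$, one fixed shape is asymptotically minimax among all estimators. Their next step, from one shape to a pair, gains nothing to first order in worst-case efficiency. Halving the loss takes $\exp(\Theta(\epsilon^{-1/2}))$ shapes.

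The shapes responsible for this are barely visible to the Kullback-Leibler divergence. Those used in Section 4 satisfy $|f_\omega/\varphi-1|\le C\epsilon$, so their divergence from $\Phi$ is $O(\epsilon^2)$. Yet they force a loss of nearly $2\epsilon$.

The lower bounds persist in every larger class of shapes. The upper bounds depend on strong unimodality, and the optimality of the Gaussian representer is no argument for the sample mean under heavy tails. For $n<C\log(1/\epsilon)$ we have proved only the upper bound in (1.2). Some restriction on $n$ is needed, since the mean is Pitman's estimator for every shape in the class when $n\le2$.

## REFERENCES

Assouad, P. (1983). Deux remarques sur l'estimation, *C. R. Acad. Sci. Paris Sér. I Math.*, **296**, 1021–1024.

Beran, R. (1978). An efficient and robust adaptive estimator of location, *Ann. Statist.*, **6**, 292–313.

Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space, *Invent. Math.*, **30**, 207–216.

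Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions, *Statist. Sinica*, **25**, 423–456.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency, *Ann. Statist.*, **34**, 169–201.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli*, **1**, 59–79.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate, arXiv:2306.16573.

Huber, P. J. (1964). Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**, 73–101.

Klaassen, C. A. J. (1981). *Statistical Performance of Location Estimators*, Mathematical Centre Tracts 133, Mathematisch Centrum, Amsterdam.

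Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators, *Ann. Statist.*, **15**, 1548–1562.

Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint, arXiv:2105.04287.

Lewis, R. M., Feng, O. Y., Reeve, H. W. J., Xu, M. and Samworth, R. J. (2025). Learning the score under shape constraints, arXiv:2512.14624.

Mammen, E. and Park, B. U. (1997). Optimal smoothing in adaptive location estimation, *J. Statist. Plann. Inference*, **58**, 333–348.

Morgenthaler, S. and Hurvich, C. (1991). An information-theoretic framework for robustness, *Ann. Inst. Statist. Math.*, **43**, 131–146.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models, *Ann. Statist.*, **14**, 1139–1151.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter, *Ann. Statist.*, **3**, 267–284.

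van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

van Eeden, C. (1970). Efficiency-robust estimation of location, *Ann. Math. Statist.*, **41**, 172–181.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749.
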